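\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ft}{f^{(0)}_*}
\newcommand{\fh}{\widehat f}
\newcommand{\ep}{\mathrm{ep}}
\newcommand{\ds}{\mathrm{ds}}
\DeclareMathOperator{\tr}{tr}
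\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Honest and Minimax Optimal Bootstrap Inference\\ under Integration of Arbitrary Source Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bootstrap inference for a target mean function in a reproducing kernel Hilbert space when the target data are integrated with arbitrary source datasets. Shang, Sang and Jin (2025) stated bootstrap consistency for this problem under a relationship between the sample sizes. We show that their distribution shift theorems fail even when that relationship holds, and we prove global bootstrap consistency for a different procedure under much weaker conditions. The new confidence region has asymptotically exact coverage, uniformly over the number, the sizes and the distributions of the sources. The target errors need only four conditional moments. The radius adapts to the best subset of sources, which is unknown and may be a vanishing fraction of all sources. For sources of equal size, we determine the minimax diameter of honest regions up to constants whenever each source is as large as the target sample or the useful fraction is polynomially small. A conservative version of the region attains this diameter. For periodic splines, the same rate is the optimal length of intervals with average coverage, whereas intervals that are honest at a fixed point cannot gain in rate from the sources.
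\end{abstract}

\noindent\textbf{MSC:} Primary 62G20; secondary 62G09, 62G15.\\
\textbf{Keywords:} multiplier bootstrap, bootstrap consistency, honest confidence region, distribution shift, data integration.

\section{Introduction}

A study of a small population, such as the patients of one hospital, can often draw on records collected elsewhere. Some of these records come from populations that resemble the one under study and others do not, and the analyst seldom knows which. Pooling the right sources reduces variance, while pooling the wrong ones creates a bias that standard errors do not reveal. This article asks how much such sources can shrink a confidence set for a nonparametric mean function if coverage must hold whatever the sources are.

Our starting point is \citet{SSJ}, abbreviated SSJ. They estimate each source-to-target difference on half of the data, subtract it from the other half, and apply a multiplier bootstrap to the pooled kernel ridge fit. Their Theorems 4.2, 4.3(2) and 4.4(2) state that this gives the pooled convergence rate and consistent local and global bootstraps for arbitrary source means, provided that the sample sizes are suitably balanced. However, the noise of the target fit enters every adjusted response and is not averaged out. Proposition~\ref{prop:ssj} gives an example that satisfies all their hypotheses and in which their confidence region has coverage tending to zero. Their covariate shift results are not affected.

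Several lines of work treat parts of the problem. Bootstrap confidence sets for kernel ridge regression with a single mean function are given by \citet{SV} and, under covariate shift, by \citet{HX}. Estimation with sources of unknown relevance is studied by \citet{WWHF}, \citet{CP}, \citet{BFM} and \citet{CM}. For a scalar parameter, \citet{ML} show that honest intervals cannot improve on the target-only rate when the discrepancies are unrestricted. Confidence balls behave differently, because a quadratic loss can be estimated more accurately than the function itself \citep{Li,Bar,CL,RV}. We use the sample-splitting form of this principle due to \citet{RV}. The recent preprint \citet{Aux} also concerns honest balls with auxiliary data. We have not had access to its full text, and we claim no priority for the single-source trade-off between the pooled estimation rate and the target testing rate.

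Our method has two stages. In the first, we fit the pooled estimator for every subset of sources. Held-out source data reduce these fits to one candidate per source, and held-out target data combine the candidates. Thus the target sample does not pay for the search over subsets. In the second stage, we estimate the loss of the resulting estimator by a quadratic form in fresh target residuals and bootstrap that form.

The contributions are as follows. First, we prove global bootstrap consistency with no relationship between the sample sizes and no condition on the source distributions (Theorem~\ref{thm:boot}). The result allows an unknown random design and unknown heteroscedasticity. It also dispenses with the entropy, sub-Gaussian and extra smoothness conditions of SSJ. Second, we find the optimal size of an honest region (Theorem~\ref{thm:opt}). Consider a Sobolev space of order $\beta>d/2$, a target sample of size of order $n_0$, and $M$ sources of size of order $n_1$, of which an unknown $k$ have mean functions within $L_2$ distance $\Delta$ of the target. The minimax squared diameter is of order
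\begin{equation}\label{eq:intro}
n_0^{-\frac{4\beta}{4\beta+d}}+(n_0+kn_1)^{-\frac{2\beta}{2\beta+d}}
+\min\Big\{n_0^{-\frac{2\beta}{2\beta+d}},\ \Delta^2+\frac{\log(eM/k)}{n_0\wedge n_1}\Big\}
\end{equation}
whenever $n_1\ge n_0$ or $k\le M^{1-\varsigma}$ for a fixed $\varsigma>0$. It is attained without knowing $k$ or $\Delta$. Third, for periodic splines we show that \eqref{eq:intro} is also the optimal squared length of intervals with average coverage, although no gain in rate is possible at a fixed point. To our knowledge, neither the uniform bootstrap consistency nor the dependence of the optimal confidence set on $(M,k,n_1)$ was known.

Section~\ref{sec:method} describes the procedure and Section~\ref{sec:assump} the assumptions. Section~\ref{sec:asymp} contains the theorems and two examples. Section~\ref{sec:concl} discusses what remains open, and Section~\ref{sec:proofs} gives the proofs.

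\section{Estimation and inference under data integration}\label{sec:method}

Let $(Y^{(0)},X^{(0)})\in\mathbb R\times\cX$ be the target variable, with mean function $\ft(x)=\E[Y^{(0)}\mid X^{(0)}=x]$ and error $e^{(0)}=Y^{(0)}-\ft(X^{(0)})$. We observe $3n_0$ iid copies, divided into parts $\cD^{(0)}_1,\cD^{(0)}_2,\cD^{(0)}_3$ of size $n_0$. For $1\le m\le M$, source $m$ supplies $2n_m\ge2$ points of $\mathbb R\times\cX$, divided into halves $\cD^{(m)}_1,\cD^{(m)}_2$. The $M+1$ datasets are independent. The joint law of the observations within a source is arbitrary. For $\cA\subset\{1,\dots,M\}$ put $n_\cA=\sum_{m\in\cA}n_m$, and put $N=n_1+\dots+n_M$.

Let $\cH$ be a reproducing kernel Hilbert space (RKHS) on $\cX$ with measurable kernel $R$, scaled so that $R(x,x)\le1$. Let $\cB=\{f\in\cH:\|f\|_\cH\le L\}$, so that $|f|\le L$ for $f\in\cB$. The procedure uses $L$ and an upper bound $C_0$ for the conditional variance of $e^{(0)}$. Put $C_1=L^2+C_0$.

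\subsection{Covariate shift}

If the sources in $\cA$ were known to share the target mean function, one would pool them. We use the constrained form of kernel ridge regression,
\[
\fh_\cA=\argmin_{f\in\cB}\sum_{m\in\cA\cup\{0\}}\ \sum_{(Y,X)\in\cD^{(m)}_1}|Y-f(X)|^2,
\]
taking the minimizer of least norm. In particular $\fh_\emptyset$ uses the target data alone.

\subsection{Distribution shift}\label{sec:ds}

When no such set is known, we combine the $\fh_\cA$ by a sequential weighting rule. Its inputs are functions $f_j\in\cB$, initial weights $w_j=\pi_j>0$ summing to one, and a stream of observations. Each observation comes with a prescribed nonempty set $\cI$ of active indices. Before reading the observation $(Y,X)$, the rule records the function
\[
g=\sum_{j\in\cI}p_jf_j,\qquad p_j=\frac{w_j}{\sum_{l\in\cI}w_l}.
\]
It then leaves the inactive weights unchanged and updates the active ones by
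\begin{equation}\label{eq:rule}
w_j\leftarrow \frac{w_j\psi(x_j)}{\sum_{l\in\cI}p_l\psi(x_l)},\qquad
x_j=\eta\big\{|Y-g(X)|^2-|Y-f_j(X)|^2\big\},
\end{equation}
where $\psi(x)=1+x+x^2/2$ and $\eta=1/(32C_1)$. We apply the rule twice.

\begin{itemize}
\item[]\underline{Step 1.} Use the functions $\fh_\cA$, $\cA\ne\emptyset$, with $\pi_\cA=\{M\binom{M}{|\cA|}\}^{-1}$ and the stream $\cD^{(1)}_2,\dots,\cD^{(M)}_2$. While source $m$ is read, the sets containing $m$ are active. Let $\widehat g_m$ be the average of the $n_m$ functions recorded during source $m$, and let $\widehat g_0=\fh_\emptyset$.

\item[]\underline{Step 2.} Use the functions $\widehat g_0,\dots,\widehat g_M$, all active, with $\pi_0=1/3$, $\pi_m=(1/M+n_m/N)/3$ and the stream $\cD^{(0)}_2$. The estimator $\fh\in\cB$ is the average of the $n_0$ recorded functions.
\end{itemize}

The update is the specialist rule of \citet{FSSW}, with the exponential replaced by the function used by \citet{Cat} for heavy tails. Specialists indexed by subsets of tasks appear in \citet{KAW}. Averaging the recorded functions is the usual online-to-batch conversion; see \citet{JRT} and, for specialists, \citet{TH}. Forming a short list from untrusted data and choosing from it with trusted data follows \citet{CSV}; see \citet{DJKS} for batches.

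\subsection{Local and global bootstrap inference}\label{sec:boot}

Write $\cD^{(0)}_3=\{(Y_i,X_i)\}_{i\le n_0}$, $r_i=Y_i-\fh(X_i)$ and $\|f\|_\ep^2=n_0^{-1}\sum_if(X_i)^2$. For $\lambda>0$ let $H=G(G+n_0\lambda I)^{-1}$, where $G=(R(X_i,X_j))_{i,j}$. Let $A$ be $H$ with its diagonal set to zero, and let $z=Ar$.

\begin{itemize}
\item[]\underline{Step 1.} Compute the loss estimate $Q=r^\top Ar/n_0$ and
\[
U_1=\sum_ir_i^2z_i^2,\qquad U_2=\sum_{i,j}A_{ij}^2r_i^2r_j^2,\qquad \widehat\gamma=(1-U_2/U_1)_+^{1/2},
\]
with $\widehat\gamma=0$ if $U_1=0$.

\item[]\underline{Step 2.} Independently of the data, draw iid weights $\omega_i$ from a fixed law with mean one, variance one and finite fourth moment. Put
\[
Q^\omega=\frac{2\widehat\gamma}{n_0}\sum_i(\omega_i-1)r_iz_i+\frac1{n_0}\sum_{i,j}(\omega_i-1)(\omega_j-1)A_{ij}r_ir_j .
\]
Let $q_\alpha$ be the $\alpha$-quantile of $Q^\omega$ under the conditional law $\Pr_*$ given the data. Set $T_\alpha=Q-q_\alpha$ and $T^+_\alpha=\max(T_\alpha,0)+4L^2\lambda$.
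\end{itemize}

The confidence region, its conservative version and the local intervals are
\begin{gather*}
\cR_\alpha=\{f\in\cB:\|f-\fh\|_\ep^2\le T_\alpha\},\qquad
\cR^+_\alpha=\{f\in\cB:\|f-\fh\|_\ep^2\le T^+_\alpha\},\\
\mathrm{CI}_\alpha(x)=\{y\in\mathbb R:|y-\fh(x)|^2\le 2T^+_{\alpha/2}/\alpha\}.
\end{gather*}
With $\widehat\gamma=1$, $Q^\omega$ would be the ordinary weighted bootstrap of $Q$, centered at $Q$. That bootstrap counts the degenerate part of the variance three times, a phenomenon analyzed by \citet{CCJ}. The factor $\widehat\gamma$ removes the excess. This matters here because the degenerate part dominates when the sources make $\fh$ very accurate.

\section{Assumptions and an RKHS framework}\label{sec:assump}

For a population with iid observations write $V_m(f,g)=\E[f(X^{(m)})g(X^{(m)})]$ and $V_m(f)=V_m(f,f)$.

\begin{assumption}[Kernel and target design]\label{A1}
There are a basis $\{\varphi_\nu\}_{\nu\ge1}$ of $\cH$ and numbers $0<\rho_1\le\rho_2\le\cdots$ with $V_0(\varphi_\nu,\varphi_\mu)=\delta_{\nu\mu}$ and $\langle\varphi_\nu,\varphi_\mu\rangle_\cH=\rho_\nu\delta_{\nu\mu}$. With
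\[
K_\lambda(x,x')=\sum_\nu\frac{\varphi_\nu(x)\varphi_\nu(x')}{1+\lambda\rho_\nu},\qquad J_\lambda=\#\{\nu:\lambda\rho_\nu\le1\},
\]
there is $c_0$ such that $K_\lambda(x,x)\le c_0(J_\lambda\vee1)$ for all $x\in\cX$ and $\lambda>0$.
\end{assumption}

\begin{assumption}[Target model]\label{A2}
$\ft\in\cB$, and almost surely $\E[|e^{(0)}|^2\mid X^{(0)}]\ge C_0^{-1}$ and $\E[|e^{(0)}|^4\mid X^{(0)}]\le C_0^2$, where $C_0\ge2$.
\end{assumption}

Nothing is assumed about the sources. To describe when they help, fix $b\ge1$. Call source $m$ \emph{regular} if its observations are iid, $b^{-1}V_0\le V_m\le bV_0$ on $\cH$, and $\E[|Y^{(m)}|^2\mid X^{(m)}]\le C_1$. Its mean function $f^{(m)}_*$ need not be smooth, and its discrepancy is $\Delta_m^2=V_m(f^{(m)}_*-\ft)$. The target is itself regular, with $\Delta_0=0$.

\begin{remark}
Assumption~\ref{A1} holds if the eigenfunctions are uniformly bounded and $\sum_\nu(1+\lambda\rho_\nu)^{-1}\lesssim J_\lambda\vee1$, as in both examples of SSJ. Example~\ref{ex:sob} verifies it for Sobolev spaces without a bound on individual eigenfunctions.
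\end{remark}

The kernel, the law of $X^{(0)}$ and the constants $L,C_0,b$ are fixed, and the constants in $\lesssim$ depend only on them. A \emph{configuration} consists of a target law satisfying Assumption~\ref{A2}, the numbers $M,n_1,\dots,n_M$, and the laws of the sources. A statement holds \emph{uniformly} if it holds as $n_0\to\infty$ along every sequence of configurations.

The function $K_\lambda$ is the reproducing kernel of $\cH$ under the norm $\|f\|_\lambda^2=V_0(f)+\lambda\|f\|_\cH^2$. Define the estimation rate and the testing rate by
\[
\varepsilon_n^2=\max_{j\ge1}\min\{\rho_j^{-1},\,j/n\},\qquad
\kappa_n^2=\max_{j\ge1}\min\{\rho_j^{-1},\,\sqrt j/n\}.
\]
Since $\sum_\nu\rho_\nu^{-1}=\E R(X^{(0)},X^{(0)})\le1$, we have $\rho_j\ge j$, and $\lambda J_\lambda\to0$ as $\lambda\to0$. The definitions then give
\begin{equation}\label{eq:rates}
\begin{gathered}
\varepsilon_n^2\le n^{-1/2},\qquad \kappa_n^2\le n^{-2/3},\qquad n\varepsilon_n^2\ge n\kappa_n^2\to\infty,\\
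J_{2\varepsilon_n^2}\le n\varepsilon_n^2,\qquad J_{2\kappa_n^2}\le(n\kappa_n^2)^2\le J_{\kappa_n^2}.
\end{gathered}
\end{equation}
For $t\ge1$ we have $\E K_\lambda(X^{(0)},X^{(0)})\ge J_{\lambda/t}/(2t)$, and hence
\begin{equation}\label{eq:double}
J_{\lambda/t}\le2tc_0(J_\lambda\vee1).
\end{equation}
Finally, put $\diam^2(\cR)=\sup_{f,g\in\cR}V_0(f-g)$, with $\diam(\emptyset)=0$.

\section{Asymptotic analysis}\label{sec:asymp}

We first bound the risk of $\fh$. We then establish bootstrap consistency, show that the resulting sets have optimal size, and work out two examples.

\subsection{Convergence rate}

For a nonempty set $\cA$ of regular sources, let
\[
\cE(\cA)=\varepsilon^2_{n_0+n_\cA}+\sum_{m\in\cA}\frac{n_m}{n_\cA}\Delta_m^2
+\frac{\log\{M\binom M{|\cA|}\}}{n_\cA}+\frac{\log\{3\min(M,N/n_\cA)\}}{n_0}.
\]
Let $\cE$ be the minimum of $\varepsilon_{n_0}^2$ and all these numbers.

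\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{A1} and~\ref{A2}, $\E V_0(\fh-\ft)\lesssim\cE$ for every $n_0$ and every configuration.
\end{theorem}

The first two terms of $\cE(\cA)$ bound the risk of pooling $\cA$ when $\cA$ is known. The combinatorial cost of finding $\cA$ is divided by $n_\cA$, and only a logarithm of at most $3M$ is divided by $n_0$. No separation between useful and harmful sources is required.

\subsection{Bootstrap consistency}

We first explain why the procedure of SSJ has to be replaced. Take $M=1$, let population $m\in\{0,1\}$ have $2n_m$ observations, and put $n=n_0+n_1$. Let $\fh^{(m)}$ minimize the average squared error plus $\lambda\|f\|_\cH^2$ on the first half of population $m$. Their estimator $\fh^{\ds}$ is the same fit to the pooled second halves, after $\fh^{(1)}-\fh^{(0)}$ has been subtracted from the source responses. The bootstrap version $\fh^{\ds,\omega}$ weights this last fit by bounded positive iid variables with mean one and variance one.

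\begin{proposition}\label{prop:ssj}
Let $\cH$ be the periodic Sobolev space of order two on $[0,1]$. In both populations let $X$ be uniform and let $Y$ be an independent random sign, so that both mean functions vanish. Let $\lambda=n^{-4/5}$ and $n^{9/10}\le n_0\le n_1$. Put $\tau^2=n^{-1}\sum_\nu(1+\lambda\rho_\nu)^{-2}$ and $v=1+77n_1/(96n_0)$. Then, for every $x$,
\[
\frac{\fh^{\ds}(x)}{\tau\sqrt v}\Rightarrow N(0,1),\qquad
\frac{V_0(\fh^{\ds})}{v\tau^2}\overset{\Pr}{\to}1,\qquad
\frac{V_0(\fh^{\ds,\omega}-\fh^{\ds})}{\tau^2}\overset{\Pr}{\to}1 .
\]
The last two limits also hold for the empirical norm on the pooled first halves. Hence the bootstrap ball around $\fh^{\ds}$ has coverage tending to zero.
\end{proposition}

This setting satisfies the hypotheses of Theorems 4.2--4.4 of SSJ, by their Example~1, which asks for $n_m\gg n^{7/8}$. Our $\tau$ is their $\tau(x)$, and $v>1.8$. The first limit therefore contradicts their Theorem 4.3(2). The other two contradict their Theorem 4.4(2) and, when $n_0=o(n)$, their Theorem 4.2. In the proof of the latter, the contribution of the first-stage target noise is taken to be $O_\Pr((nh)^{-1/2})$, where $h^{-1}$ is the effective dimension. Its order is $(n_0h)^{-1/2}$.

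We return to the procedure of Section~\ref{sec:boot}. The following is our main result.

\begin{theorem}[Uniform bootstrap consistency]\label{thm:boot}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold. Let $\alpha\in(0,1)$ and $\lambda=\kappa_{n_0}^2/a$, where $1\le a=o(n_0^{1/12})$. The following statements hold uniformly.
\begin{itemize}
\item[(1)] If $a\to\infty$, there is a positive random variable $\zeta$, a function of the data and the target law, such that for every $u\in\mathbb R$
\[
\Pr_*(Q^\omega\le u\zeta)\overset{\Pr}{\to}\Phi(u),\qquad
\Pr\big(Q-\|\fh-\ft\|_\ep^2\le u\zeta\big)\to\Phi(u),
\]
where $\Phi$ is the standard normal distribution function. The second limit also holds with $V_0(\fh-\ft)$ in place of $\|\fh-\ft\|_\ep^2$. Moreover,
\[
\Pr(\ft\in\cR_\alpha)\to1-\alpha .
\]
\item[(2)] Whether or not $a\to\infty$, and with $X$ an independent copy of $X^{(0)}$,
\[
\liminf\Pr(\ft\in\cR^+_\alpha)\ge1-\alpha,\qquad
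\liminf\Pr\big(\ft(X)\in\mathrm{CI}_\alpha(X)\big)\ge1-\alpha .
\]
\item[(3)] Both $T_\alpha$ and $T_\alpha^+$ equal $(1+o_\Pr(1))V_0(\fh-\ft)+O_\Pr(\sqrt a\,\kappa_{n_0}^2)$. The squared diameters of $\cR_\alpha$ and $\cR_\alpha^+$ and the squared length of $\mathrm{CI}_\alpha(x)$ are $O_\Pr(\cE+\sqrt a\,\kappa_{n_0}^2)$.
\end{itemize}
\end{theorem}

Part (1) has the form of Theorem 4.4(2) of SSJ, but places no restriction on $M$, on the $n_m$, or on the designs, errors and mean functions of the sources. The factor $a$ may diverge arbitrarily slowly, and only the order of the eigenvalues is needed to choose $\lambda$. By part (3), whenever the loss of $\fh$ dominates $\sqrt a\,\kappa_{n_0}^2$, the squared radius is asymptotically equal to that loss. The local guarantee in part (2) is average coverage in the sense of \citet{Wah}; see also \citet{CLM}. As in \citet{AKP}, it is obtained from a second-moment bound.

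\subsection{Optimality}

Let $n_1=\dots=n_M$. For $1\le k\le M$ and $\Delta\ge0$, let $\Theta(k,\Delta)$ be the set of configurations in which at least $k$ sources are regular and have $\Delta_m\le\Delta$. Put
\[
\Psi=\kappa_{n_0}^2+\varepsilon^2_{n_0+kn_1}+\min\Big\{\varepsilon_{n_0}^2,\ \Delta^2+\frac{\log(eM/k)}{n_0\wedge n_1}\Big\}.
\]
A region $\cR$ is \emph{honest} if $\Pr(\ft\in\cR)\ge1-\alpha$ for all configurations with the given sample sizes, and its \emph{size} is $\diam(\cR)$. A family of intervals $I(\cdot)$ is \emph{honest on average} if $\Pr(\ft(X)\in I(X))\ge1-\alpha$ for all these configurations, and its \emph{size} is the length $|I(X)|$. For the lower bound on such families only, we use the condition
\begin{equation}\label{eq:flat}
\sup_\nu\|\varphi_\nu\|_\infty<\infty,\qquad \inf_{x,\,j}\ \frac1j\sum_{\nu\le j}\varphi_\nu(x)^2>0 .
\end{equation}
It holds for periodic splines with a uniform design, whose eigenfunctions are trigonometric.

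\begin{theorem}[Minimax size]\label{thm:opt}
Suppose that Assumption~\ref{A1} holds, and fix $\alpha\in(0,1/2)$ and $\varsigma\in(0,1)$. The quantities $M,n_1,k,\Delta$ may depend on $n_0$ in any way. There is $c_*>0$, not depending on them, such that the following hold.
\begin{itemize}
\item[(1)] If $a$ is bounded, the squared sizes of $\cR_\alpha^+$ and $\mathrm{CI}_\alpha$ are $O_\Pr(\Psi)$, uniformly over $\Theta(k,\Delta)$.
\item[(2)] Suppose that $n_1\ge n_0$ or $k\le M^{1-\varsigma}$. For all large $n_0$, every honest region satisfies
\[
\sup_{\Theta(k,\Delta)}\Pr(\mathrm{size}^2\ge c_*\Psi)\ge\tfrac12-\alpha .
\]
Under \eqref{eq:flat}, so does every family of intervals that is honest on average.
\item[(3)] Fix $x\in\cX$, and let the interval $I$ contain $\ft(x)$ with probability at least $1-\alpha$ for all configurations. There is a configuration in which every source is an iid sample from the target law and
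\[
\Pr\big(|I|^2\ge c_*K_{1/n_0}(x,x)/n_0\big)\ge\tfrac12-\alpha .
\]
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:boot}(2), $\cR^+_{\alpha'}$ and $\mathrm{CI}_{\alpha'}$ meet the honesty requirements for large $n_0$ if $\alpha'<\alpha$. Thus parts (1) and (2) identify the minimax rate, with no logarithmic gap. Part (3) is the classical two-point bound \citep{Low,ML}. Its right side does not involve the sources, which explains why the local guarantee must be an average over $x$ if the sources are to help.

\subsection{Examples}

\begin{example}\label{ex:sob}
Let $\cH$ be the Sobolev space of order $\beta>d/2$ on $[0,1]^d$, periodic or not. Let $X^{(0)}$ have a density bounded away from zero and infinity. Then $\rho_\nu\asymp\nu^{2\beta/d}$. The interpolation inequality $\|f\|_\infty\lesssim\|f\|_{L_2}^{1-d/(2\beta)}\|f\|_\cH^{d/(2\beta)}$ gives $K_\lambda(x,x)\lesssim\lambda^{-d/(2\beta)}$, so Assumption~\ref{A1} holds. The whole range $\beta>d/2$ is covered, whereas SSJ ask for $\beta>(3+\sqrt5)d/4$. We have
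\[
\varepsilon_n^2\asymp n^{-2\beta/(2\beta+d)},\qquad\kappa_n^2\asymp n^{-4\beta/(4\beta+d)},
\]
and $\Psi$ has the order \eqref{eq:intro}. We note three consequences for $\Delta=0$.

With one source and $n=n_0+n_1\ge2n_0$, an honest region can have the pooled diameter $n^{-\beta/(2\beta+d)}$ if and only if $n_0\gtrsim n^{(4\beta+d)/(4\beta+2d)}$. For cubic splines the exponent is $9/10$, against $7/8$ in SSJ. This relationship governs the diameter only, since coverage holds without it.

Suppose next that $kn_1\gtrsim n_0^{(4\beta+2d)/(4\beta+d)}$ and $n_1\ge n_0$. The smallest possible diameter, of order $\kappa_{n_0}$, is attainable if and only if $\log(M/k)\lesssim n_0^{d/(4\beta+d)}$. Hence a number of arbitrary sources that is exponential in a power of $n_0$ can be added at no cost in rate.

Under the same condition on $kn_1$, but with $n_1<n_0$ and $k\le M^{1-\varsigma}$, that diameter is attainable if and only if $n_1\gtrsim n_0^{4\beta/(4\beta+d)}\log M$. Each source may thus be polynomially smaller than the target sample.
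\end{example}

\begin{example}
Let $\rho_\nu\asymp e^{\nu^\beta}$ with $\beta>0$, and let the eigenfunctions be uniformly bounded. Then Assumption~\ref{A1} holds, $\varepsilon_n^2\asymp(\log n)^{1/\beta}/n$ and $\kappa_n^2\asymp(\log n)^{1/(2\beta)}/n$. With one source, $\Delta=0$ and $n\ge2n_0$, the pooled diameter is attainable if and only if $n\lesssim n_0(\log n_0)^{1/(2\beta)}$. The relationship in SSJ allows $n$ to be nearly $n_0^2$.
\end{example}

\section{Conclusions}\label{sec:concl}

A multiplier bootstrap can have asymptotically exact global coverage under integration of arbitrary sources, and no balance between sample sizes is needed for this. The sizes determine how small the region can be, and Theorem~\ref{thm:opt} gives the answer up to constants.

Three limitations remain. When $n_1<n_0$ and the useful fraction $k/M$ is not polynomially small, our upper bound holds, but we have not shown that its term $\log(eM/k)/n_1$ is necessary. The estimator uses $2^M$ fits, and we do not know whether its rate can be attained in time polynomial in $M$. Restricting Step~1 of Section~\ref{sec:ds} to a smaller family of subsets that covers the sources leaves the coverage statements unchanged. Finally, the procedure takes $L$ and $C_0$ as inputs, and we have not studied its finite-sample performance.

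\section{Proofs}\label{sec:proofs}

Theorem~\ref{thm:rate} rests on two lemmas. The first is a standard bound for least squares, proved by the offset method of \citet{LRS}.

\begin{lemma}\label{lem:pool}
Let $\cA$ be a possibly empty set of regular sources and let $n=n_0+n_\cA$. Then $\E V_0(\fh_\cA-\ft)\lesssim\varepsilon_n^2+n^{-1}\sum_{m\in\cA}n_m\Delta_m^2$.
\end{lemma}

\begin{proof}
Index the pooled observations by $i\le n$. Write $Y_i=\ft(X_i)+d_i+e_i$, where $d_i=(f^{(m)}_*-\ft)(X_i)$ if observation $i$ comes from population $m$. Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product, let $V=n^{-1}\sum_{m\in\cA\cup\{0\}}n_mV_m$, and let $\mu=2\varepsilon_n^2$. All suprema below are over $\|u\|_\cH\le2L$, where $V(u)\ge b^{-1}(\|u\|_\mu^2-4L^2\mu)$.

Suppose that the pairs $(\xi_i,X_i)$ are independent, $\E[\xi_i\mid X_i]=0$ and $\E[\xi_i^2\mid X_i]\lesssim1$. Completing the square and using Assumption~\ref{A1} and \eqref{eq:rates},
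\begin{equation}\label{eq:offset}
\E\sup_u\{\langle\xi,u\rangle_n-V(u)/4\}\le L^2\mu+b\,\E\Big\|\frac1n\sum_i\xi_iK_\mu(X_i,\cdot)\Big\|_\mu^2\lesssim\mu+\frac{J_\mu\vee1}{n}\lesssim\varepsilon_n^2 .
\end{equation}
Let $\widehat u=\fh_\cA-\ft$. Optimality over the convex set $\cB$ gives $\|\widehat u\|_n^2\le\langle d+e,\widehat u\rangle_n$, so $\|\widehat u\|_n^2\le\|d\|_n^2+2\langle e,\widehat u\rangle_n$. Therefore
\[
V(\widehat u)/4\le\|d\|_n^2+\sup_u\{2\langle e,u\rangle_n-V(u)/4\}+\sup_u\{V(u)/2-\|u\|_n^2\}.
\]
The first term has mean $n^{-1}\sum n_m\Delta_m^2$, and \eqref{eq:offset} applies to the second. By symmetrization with independent signs $\xi_i$, the third has mean at most $2\E\sup_u\{\langle\xi,u^2\rangle_n-V(u)/4\}$. The contraction inequality remains valid with an additive term that does not depend on the signs \citep[Lemma~5]{MZ}. Since $t\mapsto t^2$ is $4L$-Lipschitz on $[-2L,2L]$, we may replace $u^2$ by $4Lu$ and apply \eqref{eq:offset} again. Finally, $V_0\le bV$ on $\cH$.
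\end{proof}

\begin{lemma}\label{lem:rule}
Consider either step of Section~\ref{sec:ds}. Let $q$ be a fixed probability vector supported on indices that are all active in exactly the same set $\cT$ of rounds. Suppose that each round $t\in\cT$ reads from a regular population $m(t)$. Then the recorded functions $g_t$ satisfy
\[
\sum_{t\in\cT}\E V_0(g_t-\ft)\lesssim|\cT|\sum_jq_j\E V_0(f_j-\ft)+\sum_{t\in\cT}\Delta_{m(t)}^2+\KL(q\|\pi).
\]
\end{lemma}

\begin{proof}
Fix $t\in\cT$ and write $m=m(t)$, $g=g_t$ and $u_j=f_j-g$. The observation $(Y,X)$ is independent of the $f_j$ and of the current weights. Let $\E_t$ denote expectation over it. We have $x_j=\eta u_j(X)\{2Y-g(X)-f_j(X)\}$ and $\sum_jp_ju_j=0$, so
\[
\sum_jp_jx_j=-\eta\sum_jp_ju_j(X)^2,\qquad \E_tx_j^2\le16C_1\eta^2V_m(u_j)=\tfrac\eta2V_m(u_j).
\]
Hence $\E_t\log\sum_jp_j\psi(x_j)\le\sum_jp_j\E_t(x_j+x_j^2/2)\le0$. Next, $\psi(x)\psi(-x)=1+x^4/4\ge1$ gives $\log\psi(x)\ge-\log\psi(-x)\ge x-x^2/2$. For an active index $j$, the expected increase of $\log w_j$ in this round is thus at least
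\[
\eta\big\{V_m(g-f_*^{(m)})-V_m(f_j-f_*^{(m)})-\tfrac14V_m(u_j)\big\}
\ge\tfrac\eta2\big\{V_m(g-f_*^{(m)})-3V_m(f_j-f_*^{(m)})\big\}.
\]

Whatever the observations are, \eqref{eq:rule} keeps the weights positive and preserves their sum. So the final weights satisfy $\sum_jq_j\log(w_j/\pi_j)\le\KL(q\|\pi)$. On the support of $q$ the weights change only in the rounds of $\cT$. Taking expectations,
\[
\sum_{t\in\cT}\E V_{m(t)}(g_t-f_*^{(m(t))})\le3\sum_{t\in\cT}\sum_jq_j\E V_{m(t)}(f_j-f_*^{(m(t))})+\frac2\eta\KL(q\|\pi).
\]
The triangle inequality and the equivalence of $V_m$ and $V_0$ on $\cH$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply Lemma~\ref{lem:rule} to Step~1 with the point mass at $\cA$, and put $q_m=n_m/n_\cA$ for $m\in\cA$. By convexity of $V_0$,
\[
\sum_{m\in\cA}q_m\E V_0(\widehat g_m-\ft)\lesssim\E V_0(\fh_\cA-\ft)+\sum_{m\in\cA}q_m\Delta_m^2+\frac{\log(1/\pi_\cA)}{n_\cA}.
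\]
Now apply the lemma to Step~2 with the vector $(q_m)$, for which $q_m/\pi_m\le3\min(M,N/n_\cA)$. Together with Lemma~\ref{lem:pool} and convexity, this gives the bound $\cE(\cA)$. The point mass at $0$ in Step~2 gives the bound $\varepsilon_{n_0}^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ssj}]
Here the $\varphi_\nu$ are the trigonometric functions, $\rho_\nu/\nu^4$ has a positive limit, and $J=J_\lambda\asymp n^{1/5}$. We work in the norm $\|\cdot\|_\lambda$. Put $K_x=K_\lambda(x,\cdot)$, $s_\nu=(1+\lambda\rho_\nu)^{-1}$ and $S=\E K_X\otimes K_X$, so that $S\varphi_\nu=s_\nu\varphi_\nu$. Since $\|K_x\|_\lambda^2\lesssim J$, a second-moment bound shows that the empirical version of $S$ on any half-sample, weighted or not, is within $O_\Pr(J/\sqrt{n_0})=o_\Pr(1)$ of $S$ in Hilbert--Schmidt norm.

Let $\xi_m$ and $S_m$ be the averages of $YK_X$ and $K_X\otimes K_X$ over the first half of population $m$. Let $\xi'$ and $S'$ be the averages over the pooled second halves, and let $S_1'$ be the average over the second source half. The normal equations read
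\[
\fh^{(m)}=(I+S_m-S)^{-1}\xi_m,\qquad
\fh^{\ds}=(I+S'-S)^{-1}\Big\{\xi'+\frac{n_1}nS_1'(\fh^{(0)}-\fh^{(1)})\Big\}.
\]
Each of $\xi_0,\xi_1,\xi'$ has norm $O_\Pr(\sqrt{J/n_0})$. Hence
\[
\|\fh^{\ds}-Z\|_\lambda=O_\Pr(J^{3/2}/n_0),\qquad Z=\xi'+\frac{n_1}nS(\xi_0-\xi_1).
\]
The remainder has supremum norm $O_\Pr(J^2/n_0)=o_\Pr(\sqrt{J/n_0})$, because $J^3=o(n_0)$.

The coefficients of $Z$ in the basis $\varphi_\nu$ are uncorrelated, with variances $n^{-1}(s_\nu^2+s_\nu^4n_1/n_0)$. Also
\[
\frac{\sum_\nu s_\nu^4}{\sum_\nu s_\nu^2}\to\frac{\int_0^\infty(1+t^4)^{-4}dt}{\int_0^\infty(1+t^4)^{-2}dt}=\frac78\cdot\frac{11}{12}=\frac{77}{96}.
\]
Pairing sines with cosines gives $\Var Z(x)=\E V_0(Z)\sim v\tau^2\asymp J/n_0$. Now $Z$ is a sum of independent centered terms $Z_i$ with $\|Z_i\|_\infty\lesssim J/n_0$, so Lindeberg's theorem gives the first limit. For the second, with the covariance operator taken in $L_2$,
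\[
\Var V_0(Z)\le2\|\mathrm{Cov}\,Z\|_{\mathrm{HS}}^2+\sum_i\E V_0(Z_i)^2\lesssim J/n_0^2+J^2/n_0^3=o(J^2/n_0^2).
\]

Let $S^\omega$ be the weighted version of $S'$, and let $\widehat e_i$ be the residuals of the fit $\fh^{\ds}$. Subtracting the normal equations,
\[
\fh^{\ds,\omega}-\fh^{\ds}=(I+S^\omega-S)^{-1}\frac1n\sum_i(\omega_i-1)\widehat e_iK_{X_i}.
\]
We have $\max_i|\widehat e_i-Y_i|=O_\Pr(J/\sqrt{n_0})=o_\Pr(1)$. A conditional second-moment bound shows that the right side is within $o_\Pr(\tau)$ of $Z^\omega=n^{-1}\sum_i(\omega_i-1)Y_iK_{X_i}$. Since $\E V_0(Z^\omega)=\tau^2$, the same variance bound, with $n$ in place of $n_0$, gives the third limit. Finally, the squared empirical norm equals $V_0(f)+o_\Pr(1)\|f\|_\lambda^2$ uniformly in $f$, and the two functions have squared $\lambda$-norms $O_\Pr(v\tau^2)$ and $O_\Pr(\tau^2)$.
\end{proof}

For Theorem~\ref{thm:boot} we need a central limit theorem that does not depend on which of a linear and a quadratic term dominates. It is an instance of the invariance principle of \citet{Rot}. Below, $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms.

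\begin{lemma}\label{lem:clt}
Let the $\xi_i$ be independent with mean zero, variance one and uniformly bounded fourth moments. Let $\ell$ be a vector, let $B$ be a symmetric matrix with zero diagonal, and put $s^2=4|\ell|^2+2\|B\|_F^2$. Along any sequence with $(\max_i|\ell_i|+\|B\|)/s\to0$, we have $(2\ell^\top\xi+\xi^\top B\xi)/s\Rightarrow N(0,1)$.
\end{lemma}

\begin{proof}
Scale so that $s=1$, and replace the $\xi_i$ one at a time by standard normal variables. The statistic is affine in $\xi_i$, with slope $2(\ell_i+\sum_jB_{ij}\xi_j)$. For a test function with bounded third derivative, Taylor's formula and the fourth-moment bound show that the total change in expectation is at most a constant times
\[
\sum_i\Big(\ell_i^2+\sum_jB_{ij}^2\Big)^{3/2}\le\max_i|\ell_i|+\|B\|\to0 .
\]
In the Gaussian case, diagonalize $B$. As $\tr B=0$, the statistic becomes $\sum_j\{2\ell_j'Z_j+\gamma_j(Z_j^2-1)\}$ with independent standard normal $Z_j$. The logarithm of its characteristic function is
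\[
\sum_j\Big\{-\mathrm it\gamma_j-\tfrac12\log(1-2\mathrm it\gamma_j)-\frac{2t^2\ell_j'^2}{1-2\mathrm it\gamma_j}\Big\}=-\frac{t^2}2+O(\|B\|)
\]
for each fixed $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Fix a sequence of configurations. Put $J=J_\lambda$, $\delta=\ft-\fh$, $\delta_i=\delta(X_i)$ and $\bm\delta=(\delta_i)_{i\le n_0}$, so that $r=\bm\delta+e$ with $e$ the vector of target errors. Let $\cG$ be generated by $\fh$ and $X_1,\dots,X_{n_0}$. Given $\cG$, the $e_i$ are independent and centered, with variances $\sigma_i^2\asymp1$ and bounded fourth moments. By \eqref{eq:rates} and \eqref{eq:double},
\begin{equation}\label{eq:J}
n_0\kappa_{n_0}^2\le\sqrt J\lesssim\sqrt a\,n_0\kappa_{n_0}^2,\qquad J\to\infty,\qquad J=o(n_0^{3/4}),\qquad n_0\lambda\le\sqrt J/a .
\end{equation}

\emph{Step 1: the design.} Let $R_x=R(x,\cdot)$ and $\Sigma=\E R_{X_1}\otimes R_{X_1}$ on $\cH$, and let $\widehat\Sigma$ be its empirical version on $\cD_3^{(0)}$. We claim that, with probability tending to one,
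\begin{equation}\label{eq:op}
\|(\Sigma+\lambda)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}\|\le1/4 .
\end{equation}
By \citet[Theorem~7.7.1]{Tro}, independent centered symmetric matrices with $\|Z_i\|\le U$ and $\sum_i\E Z_i^2\preceq\Gamma$ satisfy
\[
\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le\frac{8\tr\Gamma}{\|\Gamma\|}\exp\Big(-\frac{t^2/2}{\|\Gamma\|+Ut/3}\Big),\qquad t\ge\|\Gamma\|^{1/2}+U/3 .
\]
Since $\|(\Sigma+\lambda)^{-1/2}R_x\|_\cH^2=K_\lambda(x,x)\le c_0J$, we can take $U=c_0J/n_0$ and $\Gamma=U\Sigma(\Sigma+\lambda)^{-1}$, for which $\tr\Gamma/\|\Gamma\|\le2c_0J$. Apply the inequality on the span of the first $p$ eigenfunctions and let $p\to\infty$. Then \eqref{eq:op} fails with probability at most $CJe^{-cn_0/J}\to0$.

We have $H_{ij}=n_0^{-1}\langle R_{X_i},(\widehat\Sigma+\lambda)^{-1}R_{X_j}\rangle_\cH$ and $0\preceq H\preceq I$. Hence, on \eqref{eq:op},
\begin{equation}\label{eq:lev}
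\sum_jA_{ij}^2\le H_{ii}\le\vartheta:=2c_0J/n_0,\qquad\|A\|\le1 .
\end{equation}
Also $\widehat\Sigma\succeq\frac34\Sigma-\frac14\lambda$, so $\widehat\Sigma$ has $J$ eigenvalues of at least $\lambda/2$, and $H$ has $J$ eigenvalues of at least $1/3$. Thus $J/9-n_0\vartheta^2\le\|A\|_F^2\le n_0\vartheta$, and $\|A\|_F^2\asymp J$.

\emph{Step 2: the estimator.} We use only that $\|\delta\|_\cH\le2L$ and, by Theorem~\ref{thm:rate}, $\E V_0(\delta)\lesssim n_0^{-1/2}$. The latter gives $|\bm\delta|=O_\Pr(n_0^{1/4})$, so $\vartheta|\bm\delta|=o_\Pr(1)$ by \eqref{eq:J}. For every $t>0$,
\[
\|\delta\|_\infty^2\le c_0(J_t\vee1)\{V_0(\delta)+4L^2t\}.
\]
As $tJ_t\to0$ when $t\to0$, we get $\|\delta\|_\infty=o_\Pr(1)$. So there are events in $\cG$, of probability tending to one, on which \eqref{eq:op} holds and $\vartheta|\bm\delta|+\|\delta\|_\infty$ is bounded by a deterministic null sequence. In Steps 3 and 4 we work on these events, and all moments are conditional on $\cG$.

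\emph{Step 3: the statistic.} Let $\mu=A\bm\delta$. Then
\begin{equation}\label{eq:dec}
n_0(Q-\|\delta\|_\ep^2)=W-\bm\delta^\top(I-H)\bm\delta-\sum_iH_{ii}\delta_i^2,\qquad W=2\mu^\top e+e^\top Ae .
\end{equation}
The variational form of ridge regression gives
\begin{equation}\label{eq:bias}
0\le\bm\delta^\top(I-H)\bm\delta=\min_{f\in\cH}\Big\{\sum_i|\delta_i-f(X_i)|^2+n_0\lambda\|f\|_\cH^2\Big\}\le4L^2n_0\lambda\le\frac{4L^2\sqrt J}a .
\end{equation}
The variance of $W$ is $s^2=4S_1+2S_2$, where $S_1=\sum_i\sigma_i^2\mu_i^2$ and $S_2=\sum_{i,j}A_{ij}^2\sigma_i^2\sigma_j^2$. By \eqref{eq:bias} and $(I-H)^2\preceq I-H$, we have $|\bm\delta-\mu|\le2LJ^{1/4}+\vartheta|\bm\delta|$. Therefore
\begin{equation}\label{eq:s}
s\asymp|\mu|+\sqrt J\asymp|\bm\delta|+\sqrt J\to\infty .
\end{equation}
The last term of \eqref{eq:dec} is at most $\vartheta|\bm\delta|^2=o(s)$ in absolute value. Put $\iota_i=\mu_i^2+\sum_jA_{ij}^2$. By \eqref{eq:lev} and the Cauchy--Schwarz inequality,
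\begin{equation}\label{eq:infl}
\max_i\iota_i\le\vartheta(|\bm\delta|^2+1)=o(s^2),\qquad\sum_i\iota_i\lesssim s^2 .
\end{equation}
Lemma~\ref{lem:clt}, with $\ell_i=\sigma_i\mu_i$ and $B_{ij}=\sigma_iA_{ij}\sigma_j$, now gives $W/s\Rightarrow N(0,1)$.

\emph{Step 4: the bootstrap.} The variable $n_0Q^\omega$ has the form in Lemma~\ref{lem:clt}, with $\xi_i=\omega_i-1$, $\ell^*_i=\widehat\gamma r_iz_i$ and $B^*_{ij}=r_iA_{ij}r_j$. Its variance under $\Pr_*$ is
\[
s_*^2=4(U_1-U_2)_++2U_2 .
\]
We first show that $s_*/s\to1$ in probability. Let $v_i=\E r_i^2=\sigma_i^2+\delta_i^2$, which is $\sigma_i^2(1+o(1))$ uniformly in $i$, and let $D=\mathrm{diag}(v_i)$. As $A_{ii}=0$, the variable $z_i=\mu_i+(Ae)_i$ is independent of $r_i$, and $\E z_i^4\lesssim\iota_i^2$. Hence
\[
\E U_1=(S_1+S_2)(1+o(1)),\qquad\E U_2=S_2(1+o(1)).
\]
Two terms of $U_2$ are correlated only if they share an index, so
\[
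\Var U_2\lesssim\sum_i\Big(\sum_jA_{ij}^2\Big)^2\lesssim J=o(s^4).
\]

Write $U_1=z^\top Dz+\sum_i\chi_iz_i^2$ with $\chi_i=r_i^2-v_i$. The first part has variance at most a constant times $|AD\mu|^2+\|ADA\|_F^2\lesssim s^2$. The second part has mean zero. The diagonal terms of its second moment sum to at most a constant times $\sum_i\iota_i^2=o(s^4)$. For $i\ne j$ write $z_i=z_{ij}+A_{ij}e_j$, where $z_{ij}$ involves neither $e_i$ nor $e_j$. Given the other errors, the mean of $\chi_i\chi_jz_i^2z_j^2$ factors as
\[
\big(2A_{ij}z_{ij}\E\chi_je_j+A_{ij}^2\E\chi_je_j^2\big)\big(2A_{ij}z_{ji}\E\chi_ie_i+A_{ij}^2\E\chi_ie_i^2\big).
\]
Only moments of order at most four occur, and $\E z_{ij}^2+A_{ij}^2\lesssim\iota_i$. So the off-diagonal terms sum to at most a constant times $\|A\|_F^2\max_i\iota_i=o(s^4)$. We conclude that $U_1=S_1+S_2+o_\Pr(s^2)$ and $U_2=S_2+o_\Pr(s^2)$, whence $s_*^2=s^2(1+o_\Pr(1))$.

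It remains to check the hypothesis of Lemma~\ref{lem:clt}. First, $\E\sum_i\ell_i^{*4}\lesssim\sum_i\iota_i^2=o(s^4)$ by \eqref{eq:infl}. Second,
\[
\|B^*\|^4\le\tr\{(B^*)^4\}=\sum_{i,j,l,m}A_{ij}A_{jl}A_{lm}A_{mi}\,r_i^2r_j^2r_l^2r_m^2 .
\]
The mean of this sum differs from $\tr\{(AD)^4\}\lesssim J$ only through the terms with $i=l$ or $j=m$. These contribute at most a constant times $\sum_i(\sum_jA_{ij}^2)^2\lesssim J$. Thus $\max_i|\ell_i^*|+\|B^*\|=o_\Pr(s)$. Applying the lemma along almost surely convergent subsequences gives $\Pr_*(n_0Q^\omega\le us)\to\Phi(u)$ in probability.

\emph{Step 5: conclusions.} Put $\zeta=s/n_0$ on the events of Step 2 and $\zeta=1$ elsewhere. The conditional limits above hold along every sequence of realizations in these events, so they also hold unconditionally. In particular $q_\alpha/\zeta\to\Phi^{-1}(\alpha)$ in probability.

Given $\fh$, the variable $|\bm\delta|^2$ has mean $n_0V_0(\delta)$ and variance at most $\|\delta\|_\infty^2n_0V_0(\delta)$. It follows that $|\bm\delta|=\{n_0V_0(\delta)\}^{1/2}+o_\Pr(1)$. By \eqref{eq:s},
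\begin{equation}\label{eq:norms}
\|\delta\|_\ep^2-V_0(\delta)=o_\Pr(\zeta).
\end{equation}

If $a\to\infty$, the term \eqref{eq:bias} is $o(s)$. Part (1) follows from \eqref{eq:dec} and \eqref{eq:norms}, since $\ft\in\cR_\alpha$ exactly when $Q-\|\delta\|_\ep^2\ge q_\alpha$.

For any $a$, \eqref{eq:dec} and \eqref{eq:bias} give
\[
(T_\alpha^+-\|\delta\|_\ep^2)/\zeta\ge W/s-\Phi^{-1}(\alpha)+o_\Pr(1),
\]
and by \eqref{eq:norms} the same holds with $V_0(\delta)$. This proves the first claim of part (2). On the event $V_0(\delta)\le T^+_{\alpha/2}$, Markov's inequality shows that the set of $x$ with $\ft(x)\notin\mathrm{CI}_\alpha(x)$ has probability at most $\alpha/2$ under the law of $X$. This proves the second claim.

For part (3), the same displays show that $T_\alpha$ and $T_\alpha^+$ are $V_0(\delta)+O_\Pr(\zeta)$. By \eqref{eq:J}, \eqref{eq:s} and $n_0^{-1}=o(\kappa_{n_0}^2)$,
\[
\zeta=O_\Pr\big(\{V_0(\delta)/n_0\}^{1/2}+\sqrt a\,\kappa_{n_0}^2\big)=o_\Pr(1)V_0(\delta)+O_\Pr(\sqrt a\,\kappa_{n_0}^2).
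\]
On \eqref{eq:op} we have $V_0(f)\le\frac43\|f\|_\ep^2+\frac13\lambda\|f\|_\cH^2$ for all $f\in\cH$, so $\diam^2(\cR^+_\alpha)\lesssim T_\alpha^+$. Theorem~\ref{thm:rate} and $\cR_\alpha\subset\cR_\alpha^+$ complete the proof.
\end{proof}

We turn to the lower bounds. For $|f|\le1/2$, let $P_f$ be the law under which $X$ is distributed as $X^{(0)}$ and $Y\in\{-1,1\}$ has conditional mean $f(X)$. It satisfies Assumption~\ref{A2} if $f\in\cB$, and an iid sample from it is a regular source. Its density with respect to $P_0$ is $1+yf(x)$, so
\begin{equation}\label{eq:chi}
\int\frac{dP_f}{dP_0}\frac{dP_g}{dP_0}\,dP_0=1+V_0(f,g),\qquad\KL(P_f\|P_0)\le V_0(f).
\end{equation}
For $u>0$ and $\theta\in\{-1,1\}^j$ put $f_\theta=uj^{-1/2}\sum_{\nu\le j}\theta_\nu\varphi_\nu$. Then $V_0(f_\theta)=u^2$. If $u^2\rho_j\le\min(L^2,1/4)$, then $f_\theta\in\cB$ and $|f_\theta|\le1/2$. In the next lemma, a procedure is an honest region or, under \eqref{eq:flat}, a family of intervals that is honest on average.

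\begin{lemma}\label{lem:low}
For every $\epsilon>0$ there are $j_0$ and $c,c'\in(0,1)$ with the following property. Let $j\ge j_0$ and $u^2\le c\min(\rho_j^{-1},j/n)$, and let $\theta$ be uniform on $\{-1,1\}^j$. Suppose that, given $\theta$, the target and some of the sources are iid samples from $P_{f_\theta}$, with at most $3n$ observations in total. Suppose that the laws of the other sources do not depend on $\theta$. Then every procedure has $\Pr(\mathrm{size}\ge c'u)\ge1-2\alpha-\epsilon$.
\end{lemma}

\begin{proof}
Take $c\le\min(L^2,1/4)$. By \eqref{eq:chi}, the mutual information between $\theta$ and the data is at most $3nu^2\le3cj$. By the inequality of \citet{Mar}, any law $\Pi$ on $\{-1,1\}^j$ can be coupled with the uniform law $\Pi_0$ at expected Hamming distance at most $\{j\KL(\Pi\|\Pi_0)/2\}^{1/2}$.

Given the data, let $(\theta,\theta')$ and $(\widetilde\theta,\widetilde\theta')$ be independent draws from such a coupling of the posterior with $\Pi_0$. Then $\theta'$ and $\widetilde\theta'$ are independent and uniform. By Jensen's inequality, each pair has expected Hamming distance at most $j\sqrt{3c/2}$. With $F=f_\theta-f_{\widetilde\theta}$ and $F'=f_{\theta'}-f_{\widetilde\theta'}$, this gives
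\begin{equation}\label{eq:couple}
\E V_0(F-F')\le20\sqrt c\,u^2 .
\end{equation}
Both $\theta$ and $\widetilde\theta$ have the same joint law with the data. So, with probability at least $1-2\alpha$, the region contains both $f_\theta$ and $f_{\widetilde\theta}$, or the interval $I(X)$ contains both of their values at $X$.

For regions, Hoeffding's inequality gives $\Pr(V_0(F')<u^2)\le e^{-j/8}$. By \eqref{eq:couple},
\[
\Pr(V_0(F)<u^2/4)\le e^{-j/8}+80\sqrt c .
\]
For intervals, \eqref{eq:flat} shows that $F'(x)$ has variance of order $u^2$ and is a sum of independent terms of size $O(uj^{-1/2})$. The Berry--Esseen theorem and \eqref{eq:couple} give
\[
\Pr(|F(X)|<c'u)\le C(c'+j^{-1/2})+20\sqrt c/c'^2 .
\]
Choose first $c'\le1/2$ small, and then $j_0$ large and $c$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
For part (1), let $\cA$ consist of $k$ regular sources with $\Delta_m\le\Delta$. Since $\log\{M\binom Mk\}\le2k\log(eM/k)$, we have $\cE\lesssim\Psi$, and Theorem~\ref{thm:boot}(3) applies.

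For part (2), it suffices to prove the bound for each term of $\Psi$ separately. We use Lemma~\ref{lem:low} with $\epsilon=(1-2\alpha)/6$, decreasing $c$ where needed. In each case we find a configuration in $\Theta(k,\Delta)$ with $\Pr(\mathrm{size}\ge c'u)\ge1-2\alpha-3\epsilon=\frac12-\alpha$. The maximizing indices in $\varepsilon_n^2$ and $\kappa_n^2$ tend to infinity by \eqref{eq:rates}. Let $j_*$ be a maximizing index for $\varepsilon_{n_0}^2$.

\emph{(a) The pooled rate.} Let $n=n_0+kn_1$, let $j$ be a maximizing index for $\varepsilon_n^2$, and let $u^2=c\varepsilon_n^2$. Draw $k$ sources from $P_{f_\theta}$ and the others from $P_0$. All these configurations lie in $\Theta(k,\Delta)$, and the lemma applies. In the remaining cases $n=n_0$.

\emph{(b) The discrepancy.} If $\Delta>0$, take $j=j_*$ and $u^2=c\min(\varepsilon_{n_0}^2,\Delta^2)$, and draw every source from $P_0$. Then $\Delta_m=u\le\Delta$ for all $m$.

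\emph{(c) The testing rate.} Let $j$ be a maximizing index for $\kappa_{n_0}^2$, let $u^2=c\kappa_{n_0}^2$, and draw every source from $P_0$. Following \citet{IS}, compare the mixture over $\theta$ with the configuration in which the target is also drawn from $P_0$. By \eqref{eq:chi}, with $\theta,\theta'$ independent and uniform,
\[
1+\chi^2\le\E\exp(3n_0u^2\theta^\top\theta'/j)\le\exp\{9n_0^2u^4/(2j)\}\le e^{9c^2/2}.
\]
For small $c$ the total variation distance is at most $\epsilon$. The conclusion of the lemma thus transfers to this configuration, which lies in $\Theta(k,\Delta)$.

\emph{(d) The term $\log(eM/k)/n_0$.} Let $l=\lfloor\log_2(M/k)\rfloor$. If $l<j_0$, the term is $O(\kappa_{n_0}^2)$ and (c) covers it. Otherwise take $j=\min(l,j_*)$ and $u^2=c\min(\varepsilon_{n_0}^2,l/n_0)$, which is at most $c\min(\rho_j^{-1},j/n_0)$. Assign $k$ sources with law $P_{f_{\theta'}}$ to each $\theta'\in\{-1,1\}^j$, and draw the rest from $P_0$. The source laws do not depend on the target index $\theta$, yet for each $\theta$ there are $k$ sources with the target law.

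\emph{(e) The term $\log(eM/k)/n_1$.} This is needed only if $n_1<n_0$, and then $k\le M^{1-\varsigma}$. Let $M_0$ be a large integer depending on $\varsigma$ and $\epsilon$. If $M<M_0$, then $\varepsilon^2_{n_0+kn_1}\ge\varepsilon_{n_0}^2/M_0$ and (a) suffices. Otherwise take $j=j_*$ and $u^2=c\min\{\varepsilon_{n_0}^2,(\log M)/n_1\}$. The lemma applies when all sources are drawn from $P_0$. We show that $k$ copies of the target can be hidden among the sources with almost no change in the law of the data.

Let $\Lambda$ be the density of $P_{f_\theta}^{\otimes2n_1}$ with respect to $P_0^{\otimes2n_1}$, and let $\E_0$ denote expectation under the latter. Put $q=M^{-\varsigma/2}$, $p=\lceil6/\varsigma\rceil$ and $t=\E_0(q\Lambda-1)_+$. The binomial theorem gives $\E_0\Lambda^p\le(1+2^pu^2)^{2n_1}$, which is at most $M$ if $c\le2^{-p-1}$. Hence
\[
t\le q^p\,\E_0\Lambda^p\le M^{-2}.
\]
Independently for each source, use the density $\Lambda$ with probability $q$, and otherwise use the density $(1-q\Lambda)_+/(1-q+t)$. The resulting mixture density is at most $q\Lambda+(1-q\Lambda)_+=1+(q\Lambda-1)_+$. So each source is within $t$ of $P_0^{\otimes2n_1}$ in total variation, and all sources together are within $1/M\le\epsilon$ of their law under $P_0$.

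The number of sources given the density $\Lambda$ is binomial with mean $M^{1-\varsigma/2}\ge2k$. By Chebyshev's inequality, it is at least $k$ with probability at least $1-\epsilon$ when $M_0$ is large. Thus some configuration in $\Theta(k,\Delta)$ has $\Pr(\mathrm{size}\ge c'u)\ge1-2\alpha-3\epsilon$. This proves part (2). Case (e) is the only one that uses sources whose observations are not iid.

For part (3), write $K=K_{1/n_0}$ and assume $K(x,x)>0$, as the claim is otherwise trivial. Let $f=\{c/(n_0K(x,x))\}^{1/2}K(x,\cdot)$. Then $\|f\|_{1/n_0}^2=c/n_0$, so $V_0(f)\le c/n_0$ and $\|f\|_\cH^2\le c$, while $f(x)^2=cK(x,x)/n_0$. Draw all sources from $P_0$. By \eqref{eq:chi}, for small $c$ the configurations with targets $P_f$ and $P_0$ are within $\frac12-\alpha$ in total variation. Under the second, $I$ therefore contains both $0$ and $f(x)$ with probability at least $\frac12-\alpha$.
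\end{proof}

\end{document}
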